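\documentclass[final]{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{algorithm}

\numberwithin{algorithm}{section}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\br}{\mathbf r}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\dec}{\operatorname{dec}}

\begin{document}

\title{Optimal dimension-free residual bounds for Newton-type methods for nonnegative $Z$-eigenpairs of transition probability tensors}
\author{Claude}
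\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study methods that approximate a nonnegative $Z$-eigenvector of a transition probability tensor of order $m\ge3$ and dimension $n$ from evaluations of the Jacobian. For every $k$, we determine exactly the smallest $1$-norm residual that $k$ evaluations can guarantee in all dimensions. It is attained by a Newton iteration with positive iterates, and no adaptive or randomized method improves on it. For $m=3$ it equals $\frac12\sec^2(\pi/(2^{k+1}+1))$. We also determine this optimal residual for multilinear PageRank with any damping parameter $\alpha$. It tends to zero if and only if $\alpha\le1/(m-1)$. For larger $\alpha$ and uniform teleportation, we prove that reaching a sufficiently small constant residual takes $n^{m-2}$ evaluations in the worst case, up to logarithmic factors. This is essentially the number that suffices to recover the whole polynomial system. Both lower bounds hold for positive tensors.
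\end{abstract}

\section{Introduction}
\label{sec1}

Let $\mathbb R_+^{[m,n]}$ be the set of nonnegative tensors $\cA=(A_{ij_1\ldots j_{m-1}})$ of order $m$ and dimension $n$. Throughout the paper $m\ge3$, and we write $d=m-1$. The tensor defines a polynomial map on $\mathbb R^n$ and a matrix $T(\bx)$ by
\[
(\cA\bx^{d})_i=\sum_{j_1,\ldots,j_d=1}^nA_{ij_1\ldots j_d}x_{j_1}\cdots x_{j_d},
\qquad
T(\bx)_{ij}=\frac1d\,\frac{\partial}{\partial x_j}(\cA\bx^d)_i .
\]

\begin{definition}[\protect\cite{CZ13,LN14,Q05}]
A pair $(\bx,\lambda)$ with $\cA\bx^d=\lambda\bx$ and $\|\bx\|_1=1$ is a $Z$-eigenpair of $\cA$. We call $\cA\in\mathbb R_+^{[m,n]}$ a transition probability tensor if $\sum_iA_{ij_1\ldots j_d}=1$ for all $j_1,\ldots,j_d$.
\end{definition}

Let $\Delta_n$ be the set of probability vectors in $\mathbb R^n$. The nonnegative $Z$-eigenvectors of a transition probability tensor are the solutions of $\bx=\cA\bx^d$ in $\Delta_n$. This is the case $\alpha=1$ of the multilinear PageRank problem \cite{GLY15}
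\begin{equation}\label{eq:mpr}
\bx=\alpha\cA\bx^d+(1-\alpha)\bv,\qquad \bx\in\Delta_n,
\end{equation}
where $0<\alpha\le1$ and $\bv\in\Delta_n$ are given. A solution exists by Brouwer's theorem. We measure the quality of $\bx\in\Delta_n$ by
\[
\Res(\bx)=\|\alpha\cA\bx^d+(1-\alpha)\bv-\bx\|_1 .
\]

Guo, Lin and Liu \cite{GLL19} introduced a modified Newton iteration (MNI), which solves one linear system with the matrix $\lambda_kI-dT(\bx_k)$ in each step. They proved local quadratic convergence to positive eigenpairs with a nonsingular Jacobian. In their experiments MNI converged from every positive initial vector tried, usually in a few steps. Further modifications appear in \cite{BLLX21,GLL22}, and continuation methods in \cite{KLL18,MP18}. For $\alpha<1/d$, problem \eqref{eq:mpr} has a unique solution and several iterations converge quickly \cite{GLY15}. Other contraction conditions are given in \cite{FT20,LN14}. Globally and quadratically convergent Newton methods are available for symmetric tensors \cite{LBX22}. None of these results bounds the number of steps for a general transition probability tensor. They leave a basic question open: what can any modification of Newton's method guarantee after $k$ steps?

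We answer this question for guarantees that hold in all dimensions. The best possible residual after $k$ evaluations of $T$ is exactly $2c_k$, where $c_k$ depends only on $k$, $m$ and $\alpha$ and is found from a scalar recursion. For $m=3$ and $\alpha=1$,
\begin{equation}\label{eq:sec}
2c_k=\frac12\sec^2\frac{\pi}{2^{k+1}+1},
\end{equation}
which is about $0.764$, $0.566$, $0.517$, $0.505$ for $k=1,2,3,4$. The limit of $c_k$ is positive precisely when $\alpha>1/d$. In that range, with uniform $\bv$, we also show that reaching a sufficiently small constant residual takes $n^{m-2}$ evaluations in the worst case, up to logarithmic factors. Thus the small iteration counts seen in \cite{GLL19} cannot be guaranteed for MNI or for any other method based on $T(\bx)$, even for positive tensors.

Lower bounds for general fixed point problems go back to Hirsch, Papadimitriou and Vavasis \cite{HPV89}. Their hard functions can be altered locally, which is impossible for polynomials of fixed degree. Query lower bounds for eigenvectors of matrices are proved in \cite{SER18}. Recent optimality results for Newton-type methods concern rates for scalar equations \cite{Root26} and for Gauss--Newton methods under a span condition \cite{YG26}. We know of no earlier lower bound on the number of Jacobian evaluations for \eqref{eq:mpr}.

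Section \ref{sec2} defines the class of methods and collects our tools. In Section \ref{sec3} we present a Newton iteration that reaches the residual $2c_k$ from any positive initial vector, and in Section \ref{sec4} we prove its optimality. The bound of order $n^{m-2}$ is proved in Section \ref{sec5}. Section \ref{sec6} states what remains open.

\section{Preliminaries}
\label{sec2}

We write $\be$ for the vector of ones, $\be_j$ for the $j$th unit vector, $\bx(C)=\sum_{i\in C}x_i$, and $a_+=\max(a,0)$. For $J=(j_1,\ldots,j_d)$, the vector $(A_{ij_1\ldots j_d})_i$ is called column $J$ of $\cA$. For a transition probability tensor and $\bx\in\Delta_n$, the vector $\cA\bx^d$ has the following meaning. Draw \emph{parents} $j_1,\ldots,j_d$ independently from $\bx$, and then draw a \emph{child} from column $J$. The child has distribution $\cA\bx^d$.

\begin{lemma}\label{basic}
Let $\cA$ be a transition probability tensor. Then
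\[
T(\bx)\bx=\cA\bx^d,\qquad \be^T\cA\bx^d=(\be^T\bx)^d,\qquad \be^TT(\bx)=(\be^T\bx)^{d-1}\be^T .
\]
If $\bz,\by\ge0$, then $T(\bz)\ge0$ and $\cA(\bz+\by)^d\ge\cA\bz^d+dT(\bz)\by$.
\end{lemma}

\begin{proof}
The first identity is Euler's formula. The second follows from the column sums, and the third is its derivative. The inequalities hold because all coefficients of $\cA\bx^d$ are nonnegative.
\end{proof}

\begin{definition}\label{method}
A $k$-step method is given $m$, $n$, $\alpha$, $\bv$ and a random seed. In each of $k$ steps it selects a point $\bx\in\mathbb R^n$ and receives the exact matrix $T(\bx)$. It then outputs a vector in $\Delta_n$. The points and the output are arbitrary measurable functions of the seed and the earlier answers.
\end{definition}

The points may have negative components, and there is no limit on memory or arithmetic. An evaluation of $T(\bx)$ also supplies $\cA\bx^d$. The $k$th iterate of MNI is the output of a $k$-step method. If $\alpha=1$ and $\bx\in\Delta_n$, then $|1-\lambda|\le\|\cA\bx^d-\lambda\bx\|_1$ for every $\lambda$, and so
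\begin{equation}\label{eq:stop}
\Res(\bx)\le2\|\cA\bx^d-\lambda\bx\|_1 .
\end{equation}
Lower bounds for $\Res$ therefore apply to the stopping test of MNI.

We will hide information under Gaussian noise, as in \cite{SER18}. An isotropic Gaussian vector of scale $\sigma$ in a Euclidean space has independent $N(0,\sigma^2)$ coordinates in any orthonormal basis. We write $P_E$ for the orthogonal projection onto $E$. The following lemma is standard.

\begin{lemma}\label{gauss}
Let $G$ be isotropic Gaussian of scale $\sigma$ in a Euclidean space $\cE$, and fix $H\in\cE$ and $\theta\ge0$. Suppose that a procedure chooses subspaces $E_1\subseteq\cdots\subseteq E_t$ adaptively, observing $P_{E_i}X$ after choosing $E_i$. Then the total variation distance between its observations for $X=G$ and for $X=G+H$ is at most
\[
\theta+\Pr\nolimits_{X=G}\left(\|P_{E_t}H\|>\theta\sigma\right).
\]
\end{lemma}

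\begin{proof}
Stop the procedure just before it uses a subspace with $\|P_{E_i}H\|>\theta\sigma$. Given the past, the new observation in step $i$ is an isotropic Gaussian vector in $E_i\cap E_{i-1}^\perp$, shifted by the projection of $H$ when $X=G+H$. By the chain rule, the Kullback--Leibler divergence between the two stopped runs is at most $\theta^2/2$. By Pinsker's inequality, their total variation distance is at most $\theta$. Hence every event $S$ of the original procedure satisfies
\[
\Pr\nolimits_G(S)\le\Pr\nolimits_G(S,\text{ no stop})+\Pr\nolimits_G(\text{stop})\le\Pr\nolimits_{G+H}(S)+\theta+\Pr\nolimits_G(\text{stop}),
\]
which proves the lemma.
\end{proof}

In Section \ref{sec5} we use a two-party search problem. A directed \emph{host graph} with a distinguished vertex $o$ is public. For each arc, Alice and Bob each hold a bounded number of bits. A fixed function of these bits decides whether the arc is \emph{present}. Count degrees in the graph of present arcs. Then $o$ is a \emph{solution} if its pair of in-degree and out-degree is not $(0,1)$, and any other vertex is a solution if this pair is neither $(0,0)$ nor $(1,1)$.

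\begin{theorem}[\protect\cite{GR18}]\label{eol}
There is a constant $K_1$ such that, for all large $N$, there is a problem of this form with at most $N$ vertices for which every public-coin protocol that finds a solution with probability at least $2/3$ exchanges at least $N/(\log N)^{K_1}$ bits. The degrees of the host graph and the number of bits per arc are bounded independently of $N$.
\end{theorem}

This is the combination of Lemmas 3 and 4 in the arXiv version of \cite{GR18}. The second of these is due to G\"o\"os and Pitassi \cite{GP18}. Every solution in our sense is also a solution in the formulation of \cite{GR18}.

\section{A positive Newton iteration}
\label{sec3}

Newton's method, started at zero, increases monotonically to the minimal solution of a polynomial system with nonnegative coefficients, under mild assumptions \cite{EKL10,EY09}. For \eqref{eq:mpr} the sums of the iterates obey a scalar recursion; see \cite{GLY15,MP18}. When $\alpha>1/d$, however, the minimal solution is not in $\Delta_n$, and when $\alpha=1$ it is zero. We therefore enlarge the constant term until the system has no nonnegative solution of sum at most one. We choose the enlargement so that the $k$th Newton iterate lies exactly in $\Delta_n$.

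Define
\[
p(u,w)=u^d+du^{d-1}(w-u),\quad g_c(u)=c+1-\alpha+\alpha u^d-u,\quad s(u)=1-\alpha du^{d-1}.
\]
Newton's method for $g_c(u)=0$, started at $u_{-1}=0$, can be written in the two equivalent forms
\begin{equation}\label{eq:rec}
u_t=c+1-\alpha+\alpha p(u_{t-1},u_t),\qquad (u_t-u_{t-1})s(u_{t-1})=g_c(u_{t-1}).
\end{equation}
The function $u-\alpha u^d$ has its maximum on $[0,1]$ at $\widehat u=\min(1,(\alpha d)^{-1/(d-1)})$. Put
\begin{equation}\label{eq:cinf}
c_\infty=\widehat u-\alpha\widehat u^{\,d}-(1-\alpha).
\end{equation}
Then $c_\infty=0$ for $\alpha\le1/d$, $c_\infty>0$ for $\alpha>1/d$, and $g_c\ge c-c_\infty$ on $[0,1]$.

\begin{lemma}\label{scalar}
For each $k\ge0$ there is a unique number $c=c_k$ for which \eqref{eq:rec} gives $0<u_0<\cdots<u_k=1$ with $s(u_{k-1})>0$. We have $c_k>c_\infty$. Moreover, if $0=U_{-1}\le U_0\le\cdots\le U_k=1$ and
\begin{equation}\label{eq:ineq}
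U_t\le c+1-\alpha+\alpha p(U_{t-1},U_t),\qquad t=0,\ldots,k,
\end{equation}
then $c\ge c_k$.
\end{lemma}

\begin{proof}
Let $S$ be the set of $c\ge c_\infty$ for which \eqref{eq:rec} gives $0<u_0<\cdots<u_k<1$ and $s(u_{k-1})>0$. It is relatively open in $[c_\infty,\infty)$, and it is bounded because $u_0=c+1-\alpha$. The function $g_{c_\infty}$ is strictly convex, is positive and decreasing on $[0,\widehat u)$, and vanishes at $\widehat u$. Its Newton iterates $\overline u_t$ therefore increase to $\widehat u$ without reaching it. Thus $c_\infty\in S$, and $c_k:=\sup S>c_\infty$.

For $c\in S$, both factors on the left of the second form of \eqref{eq:rec} lie in $(0,1]$. So both are at least $c-c_\infty$. Letting $c\to c_k$ in $S$, we find that for $c=c_k$ the sequence is well defined and strictly increasing, with $s(u_{k-1})>0$ and $u_k\le1$. Since $S$ is relatively open, $c_k\notin S$. Hence $u_k=1$.

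Now let a nonnegative sequence with $U_{-1}=0$ satisfy \eqref{eq:ineq} for some $c<c_k$. We claim that $U_t<u_t$ for $t=0,\ldots,k$. Suppose that $U_{t-1}\le u_{t-1}$. The affine function $w\mapsto w-\alpha p(U_{t-1},w)$ has slope $s(U_{t-1})>0$. At $w=U_t$ it is at most $c+1-\alpha$. At $w=u_t$ it is at least $c_k+1-\alpha$, because $p(\cdot,u_t)$ is nondecreasing on $[0,u_t]$. This proves the claim, and in particular $U_k<1$. The last assertion follows, and so does uniqueness.
\end{proof}

The number $c_k$ does not depend on the tensor or on $n$, so it can be computed in advance.

\begin{algorithm}
\begin{enumerate}
\item Given $k\ge0$ and a positive vector $\bx_0\in\Delta_n$.
\item Set $\bb=(1-\alpha)\bv+c_k\bx_0$ and $\bz_0=\bb$.
\item {\bf for} $t=1,\ldots,k$
\item \quad Solve $\left(I-\alpha dT(\bz_{t-1})\right)\by_t=\bb+\alpha\cA\bz_{t-1}^d-\bz_{t-1}$.
\item \quad Set $\bz_t=\bz_{t-1}+\by_t$.
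\item Return $\bx=\bz_k$.
\end{enumerate}
\caption{Positive Newton iteration}
\label{alg}
\end{algorithm}

\begin{theorem}\label{upper}
For every transition probability tensor, Algorithm \ref{alg} is well defined and has positive iterates. Its output lies in $\Delta_n$ and satisfies
\[
\alpha\cA\bx^d+(1-\alpha)\bv-\bx\ge-c_k\bx_0,\qquad \Res(\bx)\le2c_k .
\]
\end{theorem}

\begin{proof}
Let $u_t$ be the sequence in Lemma \ref{scalar}, and put $\br_t=\bb+\alpha\cA\bz_t^d-\bz_t$. We show by induction that $\bz_t>0$, $\be^T\bz_t=u_t$ and $\br_t\ge0$. This is clear for $t=0$.

Assume it for $t-1$. By Lemma \ref{basic}, the nonnegative matrix $\alpha dT(\bz_{t-1})$ has column sums $1-s(u_{t-1})<1$. So the matrix in line 4 is a nonsingular $M$-matrix, and $\by_t\ge0$. Summing the equations in line 4 gives $s(u_{t-1})\be^T\by_t=g_{c_k}(u_{t-1})$, so $\be^T\bz_t=u_t$. By Lemma \ref{basic} again,
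\[
\br_t=\alpha\left(\cA\bz_t^d-\cA\bz_{t-1}^d-dT(\bz_{t-1})\by_t\right)\ge0 .
\]
Thus $\bx\in\Delta_n$, and its residual vector is $\br_k-c_k\bx_0\ge-c_k\bx_0$. This vector has sum zero, so its $1$-norm is at most $2c_k$.
\end{proof}

\begin{remark}
{\rm For $\alpha=1$, the matrix in line 4 is a positive multiple of $\lambda I-dT(\bz_{t-1}/u_{t-1})$, where $\lambda=u_{t-1}^{1-d}>m-1$. This is the range of shifts in which the linear system of MNI is shown in \cite[Section 5]{GLL19} to have a positive solution. No sign correction is needed.}
\end{remark}

\begin{proposition}\label{rates}
Fix $m$ and $\alpha$.
\begin{enumerate}
\item If $\alpha\ge1/d$, then $c_k=c_\infty+O(4^{-k})$.
\item If $\alpha<1/d$, then $\log(1/c_k)=\Theta(2^k)$.
\item If $m=3$, then $2c_k$ is given by \eqref{eq:sec} for $\alpha=1$, and $2c_k=\tan^2(\pi/2^{k+2})$ for $\alpha=1/2$.
\end{enumerate}
\end{proposition}

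\begin{proof}
By the claim in the proof of Lemma \ref{scalar}, $\overline u_t<u_t$. Also $u_{k-1}<\widehat u$. Hence, for $k\ge2$,
\[
c_k-c_\infty\le(u_{k-1}-u_{k-2})s(u_{k-2})\le(\widehat u-\overline u_{k-2})s(\overline u_{k-2}).
\]
If $\alpha\ge1/d$, then $\widehat u$ is a double zero of $g_{c_\infty}$, and both factors on the right are $O(2^{-k})$. If $\alpha<1/d$, the zero is simple, and quadratic convergence gives $\log(1/c_k)=\Omega(2^k)$.

For the opposite bound, put $f_t=1-u_t$. From \eqref{eq:rec},
\[
f_t\ge f_ts(u_{t-1})=\alpha\left(1-p(u_{t-1},1)\right)-c_k\ge\alpha f_{t-1}^2-c_k .
\]
Here we used that $1-p(u,1)$ is the probability of at least two successes in $d$ trials with success probability $1-u$. If $c_k\le(\alpha/2)^{2^{k+1}}$, induction gives $f_t\ge(\alpha/2)^{2^{t+1}-1}$ for $t\le k$. This contradicts $f_k=0$.

Finally, let $d=2$ and write $\alpha(c+1-\alpha)=\frac14\sec^2\theta$. The double angle formula shows that \eqref{eq:rec} is solved by
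\[
\alpha u_t=\tfrac12-\tfrac12\tan\theta\,\cot(2^{t+1}\theta).
\]
The conditions of Lemma \ref{scalar} hold for $\theta=\pi/(2^{k+1}+1)$ when $\alpha=1$, and for $\theta=\pi/2^{k+2}$ when $\alpha=1/2$.
\end{proof}

\section{Optimality of the iteration}
\label{sec4}

We now show that the constant $2c_k$ cannot be lowered. We even allow a bounded number of evaluations in each step, which covers simultaneous runs from many initial vectors.

\begin{theorem}\label{lower}
Fix $m\ge3$, $0<\alpha\le1$, $k\ge0$, $M\ge1$ and $0<\eta<1$. There is an $n_0$ with the following property. For every $n\ge n_0$, every $\bv\in\Delta_n$, and every $k$-step method that is allowed $M$ points in each step, there is a positive transition probability tensor in $\mathbb R_+^{[m,n]}$ for which the output satisfies
\[
\Res(\bx)\ge2c_k-\eta
\]
with probability at least $1-\eta$.
\end{theorem}

The indices of the hard tensor have hidden levels. A child is at least as high as its highest parent, and it is higher when the two highest parents tie below the top level. This is the Horton--Strahler rule, whose connection with Newton's method is known from \cite{EKL10b,ELS14}. We arrange that each step reveals only one more level. As in Valiant's bound for finding a maximum in parallel \cite{V75}, the levels shrink very quickly.

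\subsection{The hard tensors}
Let $\epsilon=\eta/4$. Large integers $D_{k+1},D_k,\ldots,D_2$ will be chosen in this order. Put $n_{k+1}=1$, $n_{t-1}=D_tn_t$ for $t\ge2$, and $D_1=\lfloor n/n_1\rfloor$. We draw sets
\[
\{1,\ldots,n\}=C_0\supset C_1\supset\cdots\supset C_{k+1}.
\]
Given $C_{t-1}$, we fix $D_t$ disjoint subsets of it of size $n_t$, and let $C_t$ be one of them, chosen uniformly. Let $\bpi_t$ be the uniform distribution on $C_t$.

For $J=(j_1,\ldots,j_d)$, let $\ell(J)$ be the largest $t\le k$ such that at least two of the $d$ entries of $J$ lie in $C_t$. For $1\le t\le k+1$, put $\ell=\min(\ell(J),t-1)$ and
\[
\ba_J^{(t)}=\begin{cases}\be_j&\text{if $j$ is the first entry of $J$ in $C_{\ell+1}$},\\ \bpi_{\ell+1}&\text{if $J$ has no entry in $C_{\ell+1}$}.\end{cases}
\]
Let $\cB^{(t)}$ be the transition probability tensor whose column $J$ is
\begin{equation}\label{eq:B}
(1-\epsilon)\ba_J^{(t)}+\frac{\epsilon}{k+2}\sum_{i=0}^{k+1}\bpi_{\min(i,\ell+1)} .
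\end{equation}
It depends only on $C_1,\ldots,C_t$.

\begin{lemma}\label{strahler}
Suppose that each column $J$ of $\cA$ is $(1-\epsilon)\ba_J^{(k+1)}$ plus $\epsilon$ times a probability vector. If $\bx\in\Delta_n$ and $\bx(C_{k+1})\le\epsilon$, then $\Res(\bx)\ge2c_k-4\epsilon$.
\end{lemma}

\begin{proof}
Put $U_t=1-\bx(C_{t+1})$ for $-1\le t\le k$, and fix $t\ge0$. If $\ell(J)\ge t$, then $\ba_J^{(k+1)}$ is supported in $C_{t+1}$. If $\ell(J)<t$, then at most one entry of $J$ lies in $C_{\ell(J)+1}\supseteq C_t$, and such an entry is copied. Therefore $\ba_J^{(k+1)}$ has mass outside $C_{t+1}$ only if $J$ has no entry in $C_{t+1}$ and at most one entry in $C_t$. For parents drawn from $\bx$, this has probability $p(U_{t-1},U_t)$.

Comparing the masses of $\bx$ and $\alpha\cA\bx^d+(1-\alpha)\bv$ outside $C_{t+1}$, we get
\[
U_t\le\tfrac12\Res(\bx)+\epsilon+1-\alpha+\alpha p(U_{t-1},U_t).
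\]
Now raise $U_k$ to $1$. This changes $U_k$ by at most $\epsilon$ and does not decrease $p(U_{k-1},U_k)$. So \eqref{eq:ineq} holds with $c=\frac12\Res(\bx)+2\epsilon$, and Lemma \ref{scalar} applies.
\end{proof}

A single exact Jacobian of $\cB^{(k+1)}$ could reveal all the sets, so we add noise. For $1\le t\le k$, let $\cE_t$ be the space of tuples $X=(X_2,\ldots,X_d)$, where $X_r$ is a real array indexed by $C_t\times C_{t-1}^r$ whose sums over the first index vanish. We give $\cE_t$ the entrywise Euclidean norm and extend the arrays by zeros. Let $\cN(X)$ be the tensor whose column $J$ is $\sum_rX_r(\cdot,j_1,\ldots,j_r)$. Then
\begin{equation}\label{eq:N}
\cN(X)\bx^d=\sum_{r=2}^d(\be^T\bx)^{d-r}X_r\bx^r .
\end{equation}
Given the sets, let $G^{(t)}\in\cE_t$ be independent isotropic Gaussian vectors of scale $\sigma_t=D_t^{-1/4}$. Define
\[
\cA^{(t)}=\cB^{(t)}+\sum_{i=1}^{\min(t,k)}\cN(G^{(i)}),\qquad 1\le t\le k+1 .
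\]
The hard tensor will be a realization of $\cA^{(k+1)}$.

\begin{lemma}\label{diff}
Let $1\le t<t'\le k+1$. There is an $H\in\cE_t$, determined by the sets and the $G^{(i)}$ with $i>t$, such that
\[
\cA^{(t')}\bx^d-\cA^{(t)}\bx^d=\cN(H)\bx^d\qquad\text{for all }\bx\in\mathbb R^n .
\]
An entry of $H$ vanishes unless all its indices lie in $C_t$. Moreover, $\mathbb E\|H\|\le L_t$, where $L_t$ depends only on $d$, $k$ and $n_t$.
\end{lemma}

\begin{proof}
Column $J$ of $\cB^{(t')}-\cB^{(t)}$ vanishes unless $J$ has at least two entries in $C_t$. By \eqref{eq:B}, it has sum zero, is supported in $C_t$, and depends only on the subsequence of $J$ that lies in $C_t$. The corresponding polynomial map is therefore
\[
\sum_{r=2}^d\binom dr\left(\be^T\bx-\bx(C_t)\right)^{d-r}Y_r\bx^r,
\]
where $Y_r$ is indexed by $C_t^{r+1}$, has entries in $[-1,1]$, and has zero sums over the first index. Expanding the powers and absorbing the factors $\bx(C_t)$ into the arrays gives the form \eqref{eq:N}, with entries bounded in terms of $d$. For $i>t$, the vector $G^{(i)}$ is itself an element of $\cE_t$ with all indices in $C_t$, and $\sigma_i\le1$. Adding these contributions gives $H$.
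\end{proof}

\subsection{Proof of Theorem \ref{lower}}
We extend the method arbitrarily to answers that do not come from a transition probability tensor. The \emph{$t$-record} of a run consists of the seed, all the sets $C_i$, and the answers in the first $t$ steps. For $1\le t\le k$, let $\delta_t$ be the largest total variation distance between the $t$-records for $\cA^{(t)}$ and for $\cA^{(t')}$, over all $t'>t$. Put $\delta_0=0$. We claim that
\begin{equation}\label{eq:delta}
\delta_t\le\delta_{t-1}+kMD_t^{-1/4}+\sqrt d\,L_tD_t^{-1/8}.
\end{equation}

Restrict the points selected in the first $t$ steps to $C_{t-1}$, and let $V$ be the span of these restrictions. Put $\tau=\sum_{i\in C_t}(P_V)_{ii}$. This is a function of the $(t-1)$-record. In the run on $\cA^{(t-1)}$, the space $V$ is independent of $C_t$ given $C_1,\ldots,C_{t-1}$. (For $t=1$ it depends only on the seed.) Since $P_V$ has trace at most $kM$, we have $\mathbb E\tau\le kM/D_t$ in that run. By Markov's inequality, the run on $\cA^{(t)}$ satisfies
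\begin{equation}\label{eq:tau}
\Pr(\tau>D_t^{-3/4})\le kMD_t^{-1/4}+\delta_{t-1}.
\end{equation}

Now condition on the seed, the sets, and all $G^{(i)}$ with $i\ne t$. By Lemma \ref{diff}, passing from $\cA^{(t)}$ to $\cA^{(t')}$ has the same effect on the answers as replacing $G^{(t)}$ by $G^{(t)}+H$, where $H$ is fixed. Let $E(V)$ be the orthogonal complement in $\cE_t$ of
\[
\left\{X\in\cE_t:\ X_r\in\mathbb R^{C_t}\otimes(V^\perp)^{\otimes r}\ \text{for all }r\right\}.
\]
For $X$ in the displayed space, the map \eqref{eq:N} has zero Jacobian at each selected point, because $r\ge2$. Thus the answers depend on $G^{(t)}$ only through its projection onto $E(V)$. The same holds after each earlier step, and these subspaces increase. So Lemma \ref{gauss} applies.

The projection of $H$ onto $E(V)$ is obtained by applying $I-(I-P_V)^{\otimes r}$ to the last $r$ indices of each $H_r$. In the semidefinite order, this operator is at most the sum of the $r$ operators that apply $P_V$ to a single index. Every vector $\by$ supported in $C_t$ satisfies $\|P_V\by\|_2^2\le\tau\|\by\|_2^2$. Hence
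\[
\|P_{E(V)}H\|^2\le d\tau\|H\|^2 .
\]
Take $\theta=\sqrt d\,\|H\|D_t^{-1/8}$ in Lemma \ref{gauss}. Then $\|P_{E(V)}H\|>\theta\sigma_t$ implies $\tau>D_t^{-3/4}$. Averaging over the conditioning and using \eqref{eq:tau} proves \eqref{eq:delta}.

Next we check positivity. Suppose that, for every $t$,
\begin{equation}\label{eq:small}
\text{all entries of $G^{(t)}$ have modulus at most }\frac{\epsilon}{d(k+2)n_t}.
\end{equation}
Column $J$ of $\cN(G^{(t)})$ has sum zero and is supported in $C_t$. It vanishes unless $t\le\ell(J)+1$, and in that case it is dominated by the term $i=t$ of \eqref{eq:B} for $\cB^{(k+1)}$. The term $i=0$ is positive. So $\cA^{(k+1)}$ is a positive transition probability tensor of the form required in Lemma \ref{strahler}. For fixed $n_t$, the number of entries of $G^{(t)}$ is polynomial in $D_t$, and each has variance at most $D_t^{-1/2}$. Thus the probability of \eqref{eq:small} tends to $1$ as $D_t\to\infty$.

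We choose $D_{k+1}\ge\epsilon^{-2}$. We then choose $D_k,\ldots,D_1$ in turn, so large that $\delta_k\le\epsilon$ and that \eqref{eq:small} holds for all $t$ with probability at least $1-\epsilon$. This is possible because $n_t$ and $L_t$ are fixed before $D_t$ is chosen. The condition on $D_1$ is a condition $n\ge n_0$.

In the run on $\cA^{(k)}$, the output $\bx$ is independent of $C_{k+1}$ given $C_1,\ldots,C_k$. (For $k=0$ it depends only on the seed.) Hence $\bx(C_{k+1})>\epsilon$ has probability at most $1/(\epsilon D_{k+1})\le\epsilon$ in that run, and at most $2\epsilon$ in the run on $\cA^{(k+1)}$. By Lemma \ref{strahler}, with probability at least $1-3\epsilon$ the tensor $\cA^{(k+1)}$ is a positive transition probability tensor and $\Res(\bx)\ge2c_k-\eta$. By Fubini's theorem, some realization has the required property. \endproof

Theorems \ref{upper} and \ref{lower} and Proposition \ref{rates} give the following threshold.

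\begin{corollary}\label{threshold}
Fix $m\ge3$, $\alpha$ and ${\sf tol}>0$. If ${\sf tol}>2c_\infty$, then Algorithm \ref{alg} achieves $\Res(\bx)\le{\sf tol}$ in a number of steps independent of $n$ and $\cA$. If ${\sf tol}<2c_\infty$, then no method does so with probability at least $1/2$ for all $n$ and all positive transition probability tensors.
\end{corollary}

For $\alpha=1$, the threshold $2c_\infty$ is $1/2$ when $m=3$ and $4/(3\sqrt3)$ when $m=4$.

\section{The cost of a small residual}
\label{sec5}

The entries of $T(\bx)$ are forms of degree $m-2$. So $\binom{n+m-3}{m-2}=O(n^{m-2})$ suitable evaluations determine the map $\bx\mapsto\cA\bx^d$, after which any positive tolerance can be met by exhaustive search. For $\alpha>1/d$ this number of evaluations is nearly necessary.

\begin{theorem}\label{poly}
Let $m\ge3$, $1/(m-1)<\alpha\le1$ and $\bv=\be/n$. There are constants $\epsilon_0>0$ and $K$, depending only on $m$ and $\alpha$, such that the following holds for all large $n$. If a $k$-step method achieves $\Res(\bx)\le\epsilon_0$ with probability at least $1/2$ for every positive transition probability tensor in $\mathbb R_+^{[m,n]}$, then
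\[
k\ge\frac{n^{m-2}}{(\log n)^K}.
\]
\end{theorem}

We will store the problem of Theorem \ref{eol}, with $N$ of order $n^d$, in the coefficients of a single $d$-linear form. One Jacobian then gives only $O(n)$ linear measurements of these coefficients. The main task is to make every vector with a small constant residual reveal a solution. In this section, \emph{bounded} means bounded independently of $n$ and $N$.

\subsection{Networks}
We use a variant of the circuits with feedback in \cite{DGP09}. A \emph{network} over a finite alphabet $\Sigma$, which contains a blank symbol $\bot$, is a list of wires. Each wire carries a probability distribution on $\Sigma$. The first $R$ wires are inputs. Every other wire is a \emph{gate}. It takes $d$ independent samples from specified earlier wires, not necessarily distinct, and applies a transition probability tensor on $\Sigma$ to them. Designating $R$ gates as outputs defines a map $\Phi$ on $R$-tuples of distributions. The $1$-norm of a tuple is the sum of the norms of its members. Each gate is $1$-Lipschitz in each of its $d$ arguments.

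\begin{lemma}\label{network}
For all $W$ and $\zeta>0$ there is an $\epsilon\in(0,1)$, independent of $\Sigma$, with the following property. Every network with at most $W$ wires gives a transition probability tensor $\cQ$, of order $m$ and dimension at most $2W|\Sigma|+1$, with one block of indices for each wire. If $\bx$ is a probability vector and $\|\cQ\bx^d-\bx\|_1\le\epsilon$, then the normalized blocks $\by$ of $\bx$ on the input wires satisfy $\|\Phi(\by)-\by\|_1\le\zeta$.
\end{lemma}

\begin{proof}
Add a \emph{copy gate} for each input wire, and let all other gates read the copies in place of the inputs. Let $W'$ be the number of gates. The indices of $\cQ$ are the pairs (wire, symbol) and one more index $*$. They form $R+1$ classes: one for each input wire, and a work class consisting of $*$ and all gate indices.

Fix $0<\delta\le1/2$. With probability $\delta$, the child is chosen uniformly from $*$ and the $R$ indices $(i,\bot)$, where $i$ is an input wire. Otherwise we use the following rules.
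\begin{enumerate}
\item Suppose that the first parent is $(i,a)$, with $i$ an input wire. If the second parent lies on the $i$th output wire and has symbol $a'$, the child is $(i,a')$. If not, it is $(i,a)$.
\item Suppose that the first parent is in the work class. Choose a gate $\gamma$ uniformly. If $\gamma$ is the copy of $i$ and the second parent is $(i,a)$, the child is $(\gamma,a)$. If $\gamma$ is an original gate and the parents lie, in order, on the wires that it reads, the child is $(\gamma,a)$, where $a$ is produced by $\gamma$ from their symbols. In all other cases the child is $*$.
\end{enumerate}

These rules preserve the class of the first parent. So the mass of each class in $\bx$ is within $\epsilon/\delta$ of $1/(R+1)$, and it is at least $1/(2R+2)$ when $\epsilon/\delta$ is small. Write the block of $\bx$ on wire $j$ as $\mu_j\by_j$, where $\by_j$ is a distribution. Let $\mu_*$ be the mass of the work class. If the gate $\gamma$ reads the wires $j_1,\ldots,j_d$, then its block in $\cQ\bx^d$ is
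\begin{equation}\label{eq:gate}
\frac{1-\delta}{W'}\,\mu_{j_1}\cdots\mu_{j_d}\,\gamma(\by_{j_1},\ldots,\by_{j_d}).
\end{equation}
For the copy of $i$, the block is $(1-\delta)\mu_*\mu_i\by_i/W'$. Induction along the list of wires now shows two things for small $\epsilon$. Every $\mu_j$ is bounded below by a positive constant, and every $\by_j$ is within $O(\epsilon)$ of its value in the network with input $\by$. The constants depend only on $W$ and $d$.

If $j$ is the $i$th output wire, then the block of $\cQ\bx^d$ on the input wire $i$ is
\[
(1-\delta)\mu_i\left((1-\mu_j)\by_i+\mu_j\by_j\right)+\frac{\delta}{R+1}\be_\bot .
\]
Hence $\mu_i\mu_j\|\by_j-\by_i\|_1\le\epsilon+2\delta$, and $\|\Phi(\by)-\by\|_1=O(\epsilon+\delta)$. We choose $\delta$ small, and then $\epsilon$ small.
\end{proof}

\subsection{A map with no fixed points away from the solutions}
Take the problem of Theorem \ref{eol}. Replace each arc by a path of four arcs that are present or absent together. This creates no solutions. The host graph is now bipartite, with parts $V_0\ni o$ and $V_1$, and has no cycles of length two. Distances below are undirected distances in the host graph.

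Call $(w_0,w_1)\in V_0\times V_1$ \emph{regular} if no solution lies within distance $3$ of $o$, $w_0$ or $w_1$. For a regular pair we define a map $F$ on the vectors
\begin{equation}\label{eq:z}
\bz=a_0\be_{w_0}+a_1\be_{w_1},\qquad 0\le a_0,a_1\le1 .
\end{equation}
Like the map in \cite{HPV89}, it moves forward on the paths of the graph and backward beside them.

A \emph{point} of a present arc is a convex combination of the unit vectors of its two ends. The \emph{first arc} is the present arc that leaves $o$. For a point $\bp$ and $-1\le t\le1$, let $S_t\bp$ be the point reached by moving the distance $t$ along the present arcs. A backward move stops if it reaches $o$. We put $F=F_3\circ F_2\circ F_1$, with the following three maps.
\begin{enumerate}
\item $F_1$ deletes each term of \eqref{eq:z} whose vertex meets no present arc. If two terms remain and their vertices are not joined by a present arc, it subtracts the smaller coefficient from both. Finally, if the sum of the coefficients exceeds $1$, it divides by that sum. The result is $\rho\bp$, where $0\le\rho\le1$ and $\bp$ is a point.
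\item With $\tau$ denoting the $o$-component of $\bp$,
\[
F_2(\rho\bp)=\tau\be_o+(1-\tau)\left((1-2\rho)_+\be_o+(2\rho-1)_+\bp\right).
\]
This equals $\be_o$ when $\rho=0$. It has the form $r\bp'$, where $0\le r\le1$ and $\bp'$ is a point, because $\tau>0$ only on the first arc.
\item $F_3(r\bp')=\min(1,2r)\,S_t\bp'$, where $t=\max(-1,4r-3)$.
\end{enumerate}
The value $F(\bz)$ is continuous in $(a_0,a_1)$ and does not depend on $w_i$ when $a_i=0$. It again has the form \eqref{eq:z}, for some pair of vertices.

Number the arcs at each vertex, and list the ends $w^{(1)},\ldots,w^{(L)}$ of all walks of length at most $4$ from $o$, $w_0$ and $w_1$ in the resulting order. We use repetitions to keep $L$ fixed. The \emph{type} $\chi$ of the pair records which of these vertices coincide, which lie in $V_0$, and the direction and presence of each arc traversed. The number of types is bounded. For a regular pair,
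\begin{equation}\label{eq:psi}
F(\bz)=\sum_{l=1}^L\psi_l(\chi,a_0,a_1)\,\be_{w^{(l)}},
\end{equation}
where the $\psi_l$ are continuous in $(a_0,a_1)$. A repeated vertex receives its coefficient at its first occurrence.

\begin{lemma}\label{gap}
There is a constant $\gamma_0>0$ such that $\|F(\bz)-\bz\|_1\ge\gamma_0$ for every regular pair and every $\bz$ in \eqref{eq:z}.
\end{lemma}

\begin{proof}
The norm depends only on $\chi$, $a_0$ and $a_1$. By compactness it suffices to exclude $F(\bz)=\bz$. A fixed point has the form $\bz=\rho\bp$ and satisfies $F_1(\bz)=\bz$. Also $\rho>0$, since $F(0)=S_1\be_o$. Write $F_2(\bz)=r\bp'$.

Suppose that $\rho=1$. Then $r=1$ and $\bp=S_1\bp'$. The right side has $o$-component zero, so $\tau=0$ and $\bp'=\bp$. But $S_1$ fixes no point.

Suppose that $\rho<1$. Then $r=\rho/2<1/2$ and $\bp=S_{-1}\bp'$. If $\tau>0$ or $\rho\le1/2$, then $\bp'$ lies on the first arc. This gives $\bp=\be_o$, so $\tau=1$ and $r=1$, a contradiction. Otherwise $\bp'=\bp\ne\be_o$. But $S_{-1}$ fixes only $\be_o$.
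\end{proof}

\subsection{Computing the map by a network}
Let $\Lambda$ be a set of $q$ letters, not containing $\bot$, and let $N$ be a sufficiently small constant multiple of $q^d$. We can then give each vertex its own name in $\Lambda^d$, and each input bit of Alice or Bob its own address in $\Lambda^d$. (Vertex names are split into two parts in a similar way in \cite{GR18}.)

An array $h\in[0,1]^{\Lambda^d}$ \emph{represents} the input if its entry at each address is within $1/3$ of the bit stored there. A \emph{lookup gate} returns $1$ with probability $h_\xi$ when its $d$ samples form a word $\xi\in\Lambda^d$, and returns $0$ otherwise.

\begin{lemma}\label{compute}
There are a constant $\zeta>0$ and a network with a bounded number of wires and $|\Sigma|=O(q)$ with the following properties. Only its lookup gates depend on $h$ or on the input. Each input tuple $\by$ determines two vertices $w_0(\by)$ and $w_1(\by)$ by a rule independent of $h$. If $h$ represents the input and $\|\Phi(\by)-\by\|_1\le\zeta$, then a solution lies within distance $4$ of $o$, $w_0(\by)$ or $w_1(\by)$.
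\end{lemma}

\begin{proof}
Fix $0<\zeta<\min(1/16,\gamma_0/18)$. There are $2d$ input wires $\by_{ij}$, where $i\in\{0,1\}$ and $1\le j\le d$. Let $w_0^\circ=o$, and let $w_1^\circ$ be a fixed neighbor of $o$. Put
\[
\kappa_{ij}=\sum_{a\in\Lambda}\by_{ij}(a)^2,\qquad\kappa_i=\min_j\kappa_{ij},\qquad a_i=(4\kappa_i-3)_+ .
\]
If $\kappa_i>1/2$, then each $\by_{ij}$ has a unique letter of probability at least $\kappa_i$. If these $d$ letters name a vertex of $V_i$, let $w_i(\by)$ be that vertex. In all other cases let $w_i(\by)=w_i^\circ$. Define
\[
\dec\by=a_0\be_{w_0(\by)}+a_1\be_{w_1(\by)} .
\]
Conversely, for $\bz$ as in \eqref{eq:z}, let wire $(i,j)$ of $\enc\bz$ carry the $j$th letter of $w_i$ with probability $\varphi(a_i)$, and $\bot$ otherwise. Here
\[
\varphi(a)=\min\left(a/\zeta,\ (3+a)/4\right)^{1/2}.
\]
Encoding and then decoding preserves a coefficient $a\ge\zeta$, and maps a smaller one into $[0,a]$. Therefore
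\begin{equation}\label{eq:encdec}
\|\dec\enc\bz-\bz\|_1\le2\zeta .
\end{equation}
Also
\begin{equation}\label{eq:lip}
\|\by-\by'\|_1\le2\zeta\quad\Longrightarrow\quad\|\dec\by-\dec\by'\|_1\le16\zeta .
\end{equation}
Indeed, $\kappa_{ij}$ is $2$-Lipschitz in $\by_{ij}$, and the two decoded vertices in $V_i$ agree whenever either of their coefficients is positive.

Suppose that $h$ represents the input and that no solution lies within distance $4$ of $o$, $w_0(\by)$ or $w_1(\by)$. We construct the network so that, under these assumptions,
\begin{equation}\label{eq:phi}
\|\Phi(\by)-\enc F(\dec\by)\|_1\le\zeta .
\end{equation}
If also $\|\Phi(\by)-\by\|_1\le\zeta$, then \eqref{eq:encdec}--\eqref{eq:phi} give $\|\bz-F(\bz)\|_1\le18\zeta$ for $\bz=\dec\by$. This contradicts Lemma \ref{gap} and proves the lemma.

The construction uses four operations. Each can be performed to any fixed accuracy with a bounded number of gates and an alphabet of size $O(q)$.
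\begin{enumerate}
\item[(a)] If a letter has probability at least $5/8$ on a wire, produce the point mass at that letter. To do this, pass many samples through the Boyer--Moore majority algorithm \cite{BM91}, treating symbols outside $\Lambda$ as blanks. Its state is one letter and a bounded counter, so each update is a gate. The same operation recovers an input bit from a lookup gate.
\item[(b)] Given point masses that spell a word, compute a fixed function of the word, or compare two words. Each letter of the function value is one gate, and a comparison takes $O(d)$ gates.
\item[(c)] Given a bounded number of Boolean wires and a point mass at a type, produce a distribution on a bounded set that depends continuously on the biases of the wires. To do this, count the ones in many samples and evaluate the function at the empirical frequencies. This is Bernstein approximation.
\item[(d)] Given a selector wire on a bounded set, form the corresponding mixture of other wires. To do this, inspect those wires in turn, keeping either the selector or the selected symbol as the state.
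\end{enumerate}

Comparing two samples of $\by_{ij}$ gives a Boolean wire of bias $\kappa_{ij}$. By (a) and (b), we obtain wires that spell $w_i(\by)$ whenever $\kappa_i\ge5/8$. We now form four branches. Each branch uses, for each $i$, either these wires or the constant $w_i^\circ$.

In each branch, (b), lookup gates and (a) give the names $w^{(l)}$ and the type $\chi$. For each $i$, we use (c) to select an index $l$ with $w^{(l)}\in V_i$ with probability $\varphi(\psi_l(\chi,a_0,a_1))$, and to select the blank otherwise. At most one of these probabilities is nonzero. For types that are not regular we always select the blank. By (d), we output the letters of the selected vertex.

Finally, put $\omega_i=\min(1,(8\kappa_i-5)_+)$. Using (c) and (d), we mix the four branches with product weights, giving $\omega_i$ to the computed vertex and $1-\omega_i$ to $w_i^\circ$. If $\omega_i>0$, then $\kappa_i>5/8$, so the computed vertex is reliable. If $\omega_i<1$, then $a_i=0$, so the use of $w_i^\circ$ does not change $\dec\by$. Thus every branch of positive weight works with a regular pair and, by \eqref{eq:psi}, produces $\enc F(\dec\by)$ up to the errors of the operations. There are boundedly many stages, and the gates are Lipschitz. Choosing the accuracies from the last stage back to the first gives \eqref{eq:phi}.
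\end{proof}

\subsection{Proof of Theorem \ref{poly}}
Let $\cQ$ and $\epsilon$ be given by Lemma \ref{network} for the network and the constant $\zeta$ of Lemma \ref{compute}. We first embed $\cQ$ in a positive instance of \eqref{eq:mpr}. Fix $\alpha'$ with $1/d<\alpha'<\alpha$. The function
\[
f(\mu)=\alpha'\left(1-(1-\mu)^d\right)-\mu
\]
has $f(0)=0$ and $f'(0)>0$, so it is nonnegative on some interval $[0,\mu_0]$ with $0<\mu_0<1$. Put
\[
\beta_0=\alpha'\mu_0^d\epsilon/3,\qquad\epsilon_0=(1-\alpha')\beta_0/4 .
\]
Take $q$ to be a small constant multiple of $n$, and add unused symbols to $\Sigma$, so that $\cQ$ has dimension $\beta n$ with $\beta_0/2\le\beta\le\beta_0$. Call its indices \emph{active}, and add inactive indices to reach dimension $n$.

Define a tensor $\widetilde\cA$ as follows. If all parents are active, use $\cQ$. If some but not all are active, copy the first active parent. If none is active, return a fixed inactive index. Let $\cA$ have the entries
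\[
A_{ij_1\ldots j_d}=\frac{\alpha'}{\alpha}\widetilde A_{ij_1\ldots j_d}+\left(1-\frac{\alpha'}{\alpha}\right)\frac1n .
\]
This is a positive transition probability tensor. Write the active block of $\bx\in\Delta_n$ as $\mu\widehat\bx$, where $\widehat\bx$ is a probability vector. The active block of the residual vector is
\[
f(\mu)\widehat\bx+\alpha'\mu^d\left(\cQ\widehat\bx^d-\widehat\bx\right)+\frac{1-\alpha'}{n}\be .
\]
Suppose that $\Res(\bx)\le\epsilon_0$. Summing this block gives $|f(\mu)+(1-\alpha')\beta|\le\epsilon_0$. Hence $f(\mu)<0$, and so $\mu>\mu_0$. Taking norms gives
\[
\alpha'\mu_0^d\|\cQ\widehat\bx^d-\widehat\bx\|_1\le2\epsilon_0+2\beta\le3\beta_0,
\]
that is, $\|\cQ\widehat\bx^d-\widehat\bx\|_1\le\epsilon$. If $h$ represents the input, Lemmas \ref{network} and \ref{compute} show that $\bx$ determines a bounded list of vertices that contains a solution.

It remains to turn a $k$-step method into a protocol. Let $h^A$ equal $\frac14+\frac12b$ at each address where Alice holds a bit $b$, and zero elsewhere. Define $h^B$ in the same way for Bob, except that it equals $\frac12$ at unused addresses. Put
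\[
h=h^A+h^B+G,
\]
where $G$ is isotropic Gaussian of scale $\sigma=1/\log n$. With probability $1-o(1)$, all entries of $G$ have modulus at most $1/12$, and then $h$ represents the input. So the method, run on $\cA$, locates a solution with probability at least $1/2-o(1)$.

By \eqref{eq:gate}, the array $h$ enters $\cA\bx^d$ only through a bounded number of scalar forms, one for each lookup gate, and each form is linear in $h$. Hence $T(\bx)$ is determined by $O(n)$ known linear functionals of $h$. After Gram--Schmidt orthogonalization, the method makes at most $\min(O(kn),n^d)$ adaptive measurements $\langle X_i,h\rangle$ with orthonormal arrays $X_i$. Given the past, the $i$th result is normal with mean $\langle X_i,h^A\rangle+\langle X_i,h^B\rangle$ and variance $\sigma^2$.

The players simulate these measurements by rounding, a device familiar from sparse recovery \cite{DIPW10}. They announce $\langle X_i,h^A\rangle$ and $\langle X_i,h^B\rangle$ to accuracy $n^{-2d}$, which takes $O(\log n)$ bits, and add a public $N(0,\sigma^2)$ variable to the sum. The total variation error is $O(n^{-2d}/\sigma)$ for each measurement, and $o(1)$ in all. Both players obtain the output $\bx$, and they check the resulting list of vertices with $O(1)$ further bits. Two independent runs find a solution with probability at least $3/4-o(1)$, using $O((kn+1)\log n)$ bits. Since $N$ is of order $n^d$, Theorem \ref{eol} gives $k\ge n^{d-1}/(\log n)^K$ for a constant $K$. \endproof

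Taking $\alpha=1$ and using \eqref{eq:stop}, we obtain the following consequence for the iteration of \cite{GLL19}.

\begin{corollary}
Let $m\ge3$ and ${\sf tol}\le\epsilon_0/2$. For all large $n$ and every positive initial vector in $\Delta_n$, there is a positive transition probability tensor in $\mathbb R_+^{[m,n]}$ on which MNI does not meet its stopping test in fewer than $n^{m-2}/(\log n)^K$ iterations. This holds for any rules for the shifts, step sizes and sign corrections that use only the matrices $T(\bx_k)$ already computed.
\end{corollary}

\section{Conclusion}
\label{sec6}

For transition probability tensors of order $m\ge3$, we have found the exact residual that $k$ Jacobian evaluations can guarantee in all dimensions, together with a positive Newton iteration that attains it. For $\alpha>1/(m-1)$ this residual has a positive limit $2c_\infty$. In that range, with uniform $\bv$, reaching a sufficiently small constant residual $\epsilon_0$ takes essentially as many evaluations in the worst case as recovering the whole system.

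The results count evaluations of $T$. They do not bound the running time of algorithms that work directly with the entries of the tensor. Theorem \ref{lower} needs a very large dimension, and better guarantees are possible when $n$ is small compared with $k$. For tolerances between $\epsilon_0$ and $2c_\infty$, we have shown that the number of steps must grow with $n$, but we have not determined how fast.

\end{document}
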